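# SPARSE APPROXIMATION AT THE RATE OF THE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MUSE algorithm of Jafarpour, Schapire and Cevher selects one column of $\Phi\in\mathbb R^{m\times n}$ per iteration, and reaches $\ell_\infty$ error $\epsilon$ in $O(\log m/\epsilon^2)$ iterations on any matrix. We ask how many columns a multiplicative update method must look at on a *given*, unknown matrix. Let $s(\epsilon)$ be the least sparsity at which $\epsilon$-approximations exist for all targets $\Phi\alpha$ with $\|\alpha\|_1\le1$. We introduce a corrective variant of MUSE that accesses $\Phi$ in the same way and needs $O(s(\epsilon)\log^3(2mn/\epsilon))$ iterations. This is optimal up to logarithms for *every* matrix. A sampled version uses no matrix-vector products and reads only $\tilde O(1+\gamma_2(\Phi)/\epsilon)$ rows and columns, where $\gamma_2$ is the factorization norm. For the Dantzig Selector with any sensing matrix, it reads $T$ columns of the Gram matrix and returns a $T$-sparse vector with excess error $\tilde O(1/T)$.

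***Index Terms*—** Sparse Approximation, Multiplicative Weights, Zero-Sum Games, Query Complexity, Dantzig Selector.

## 1. INTRODUCTION

In $\ell_\infty$ sparse approximation, we are given $\Phi$ and $f$ and seek a sparse $\hat\alpha$ in the unit $\ell_1$ ball $\mathcal B_1$ whose residual $\|\Phi\hat\alpha-f\|_\infty$ is close to
$$\mathrm{opt}\doteq\min_{\alpha\in\mathcal B_1}\|\Phi\alpha-f\|_\infty .$$
If $f=\Phi\alpha^*+\mu$ with $\alpha^*\in\mathcal B_1$, then $\mathrm{opt}\le\|\mu\|_\infty$. MUSE [1] treats this problem as a game and plays it with multiplicative weights [2]. Each iteration applies $\Phi^\top$ once and reads one column. After $T$ iterations the excess error is $O(\sqrt{\log m/T})$, and the exponent cannot be improved on the worst matrices [3, 4].

Many matrices admit much sparser approximations. Define
$$c_k\doteq\max_{\alpha\in\mathcal B_1}\ \min_{\substack{\alpha'\in\mathcal B_1\\ k\text{-sparse}}}\|\Phi(\alpha-\alpha')\|_\infty,\qquad s(\epsilon)\doteq\min\{k\ge1:c_k\le\epsilon\}.$$
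A method that adds one column per iteration needs $s(\epsilon)$ iterations for some $f$, even if it knows $\Phi$ and has unlimited computing power. Can a method that knows nothing about $\Phi$ match this number?

We show that it can. The Corrective MUSE (C-MUSE) algorithm needs $\tilde O(s(\epsilon))$ iterations on every matrix (Theorem 4.3). With sampling in place of greedy selection, it dispenses with the products altogether. It then reads $T$ rows and columns and has excess error $\tilde O((1+\gamma_2(\Phi))/T)$, without being given a factorization (Theorem 4.4). More generally, it attains any rate $c_k=O(k^{-a})$ with $a\le1$, up to logarithms (Corollary 4.5).

The closest result for row and column access is that of Grigoriadis and Khachiyan [5], who read $\tilde O(\epsilon^{-2})$ of them. We know of no earlier $\tilde O(1/\epsilon)$ bound, even for Gram matrices. Discrepancy theory shows that such matrices have $\tilde O(1/\epsilon)$-sparse approximations, but finds them by thinning a larger solution whose columns have been read [6, 7]. General games can be solved with $\tilde O(\epsilon^{-2/3})$ two-sided products [8]; each product involves the whole matrix, and the output is dense. Recent methods beat the classical rates over $\mathcal B_1$ when the geometry of the gradients is known in advance [9, 10]. Here that geometry is the unknown matrix itself. Cutting-plane methods [11, 12] cover the case of low rank.

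C-MUSE combines totally corrective updates [13] with a second-order correction of the weights [14]. It appends a scaled identity to the data, as in [15]. Our comparison of determinants with $\gamma_2$ follows [16].

## 2. PRELIMINARIES

By scaling, we assume that all entries of $\Phi$ and $f$ lie in $[-1,1]$. Hence $0\le\mathrm{opt}\le1$. We write $\Delta^d$ for the probability simplex and $e_j$ for the canonical vectors. A *cube* is an $\ell_\infty$ ball, and $\tilde O$ hides polylogarithmic factors. The vector $f$ is known. We count accesses to $\Phi$, and assume that the explicit convex programs below are solved exactly.

The norm $\gamma_2(M)$ is the least $\gamma$ such that $M=UV$, where the rows of $U$ have Euclidean norm at most $\gamma$ and the columns of $V$ have norm at most $1$. It does not increase when rows or columns are deleted, repeated or negated, or when $M$ is transposed or padded with zeros. It satisfies [17]
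$$\gamma_2(M)=\max_{p,x}\big\|\mathrm{diag}(p)^{1/2}M\,\mathrm{diag}(x)^{1/2}\big\|_*, \tag{1}$$
where $p,x$ range over probability vectors and $\|\cdot\|_*$ is the sum of the singular values.

Let $\Gamma_T$ be the largest $\gamma_2$ norm of a submatrix of $\Phi$ with at most $T$ rows or at most $T$ columns. Then $\Gamma_T\le\min\{\gamma_2(\Phi),\sqrt T\}$.

**Lemma 2.1.** *(a) For $k\ge0$ and $0<\tau\le1$, the set $\Phi\mathcal B_1$ is covered by at most $(3n/\tau)^k$ cubes of radius $c_k+\tau$.*

*(b) If $M\mathcal B_1$ is covered by $N$ cubes of radius $\rho$, then every $r\times r$ minor of $M$ has absolute value at most $N\,r!\,\rho^r$.*

*Proof.* For (a), there are at most $n^k$ supports to consider. On each, the unit ball has an $\ell_1$ net of radius $\tau$ and size at most $(3/\tau)^k$. Also $\|\Phi\beta\|_\infty\le\|\beta\|_1$.

For (b), an $r\times r$ submatrix $M_{IJ}$ maps the unit $\ell_1$ ball to a set of volume $2^r|\det M_{IJ}|/r!$. This set is covered by $N$ cubes of volume $(2\rho)^r$. □

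## 3. SPARSE APPROXIMATION AS A GAME

As in [1], let
$$A\doteq\begin{bmatrix}\Phi&-\Phi\\-\Phi&\Phi\end{bmatrix},\qquad y\doteq\begin{bmatrix}f\\-f\end{bmatrix},\qquad C\doteq A-y\mathbf 1^\top .$$
The map $\alpha(x)_j\doteq x_j-x_{n+j}$ sends $\Delta^{2n}$ onto $\mathcal B_1$ and does not enlarge supports. Moreover, $\max_i(Cx)_i=\|\Phi\alpha(x)-f\|_\infty$. Testing against an optimal $x$ gives
$$\min_j(C^\top p)_j\le\mathrm{opt}\cdot\|p\|_1\qquad\text{for all }p\ge0. \tag{2}$$

For the sampled algorithm we use the classical skew-symmetric form of the game (see [5]):
$$K\doteq\begin{bmatrix}0&C&-\mathbf 1\\-C^\top&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{bmatrix}.$$
A column of $K$ is obtained by reading at most one row or one column of $\Phi$.

**Lemma 3.1.** *Let $\zeta=(p,x,\theta)\in\Delta^{2m+2n+1}$ satisfy $K\zeta\le\epsilon\mathbf 1$, where $0\le\epsilon\le1/6$. Then $x\ne0$, and $\hat\alpha=\alpha(x/\|x\|_1)$ has residual at most $\mathrm{opt}+18\epsilon$.*

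*Proof.* The last row gives $\|p\|_1\le\|x\|_1+\epsilon$. The middle rows and (2) then give $\theta\le\mathrm{opt}\,\|x\|_1+2\epsilon$. By the first rows, $\max_i(Cx)_i\le\mathrm{opt}\,\|x\|_1+3\epsilon$. Finally, $1=\|p\|_1+\|x\|_1+\theta\le3\|x\|_1+3\epsilon$, so $\|x\|_1\ge1/6$. □

## 4. THE C-MUSE ALGORITHM

The analysis of MUSE pays a second-order term for each new column. If the coefficients of the earlier columns are kept optimal, changing them costs nothing to first order. We can therefore use them to cancel most of the new column, and pay only for the remainder $h^t$. A second weight vector $w^t$ records these payments. We also add $2T$ guard coordinates, which keep the coefficients positive.

We work in $\mathbb R^d\times\mathbb R^T\times\mathbb R^T$. Here $d=2m$ for the greedy rule and $d=2m+2n+1$ for the sampled rule. Let $\pi_l=1/d$ on the first $d$ coordinates and $\pi_l=1/(2T)$ on the others, and define
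$$F_t(u)\doteq\sum_l\frac{\pi_l^2\,e^{u_l}}{w^t_l},\qquad W_t\doteq\sum_l w^t_l .$$

---

**Algorithm 1** Corrective MUSE (C-MUSE)

**Inputs:** $T$, $\kappa\ge1$, and, for the sampled rule, a step size $\eta$.

Set $u^0=0$, $w^0=\pi$ and $E_0=\{0\}$. **For** $t=1,\dots,T$:

1. Define $P^t\in\Delta^d$ by $P^t_i\propto e^{u_i^{t-1}}/w_i^{t-1}$.
2. *Greedy rule:* choose $j_t$ attaining $v_t=\min_j(C^\top P^t)_j$, and set $a_t=Ce_{j_t}-v_t\mathbf 1$.
   *Sampled rule:* draw $j_t\sim P^t$, and set $a_t=Ke_{j_t}$.
3. Let $(\eta_t,h^t)$ minimize
$$-\sum_l w_l^{t-1}\ln(1-h_l^2)-\frac4T\ln\eta'$$
over pairs $(\eta',h)$ with $h\in(\eta'a_t,0,0)+E_{t-1}$ and $\|h\|_\infty<1$. The greedy rule leaves $\eta'>0$ free. The sampled rule fixes $\eta'=\eta$.
4. Update $w_l^t=w_l^{t-1}/(1-(h_l^t)^2)$. Set $g_t=(\eta_ta_t,0,0)$, $b_t=(0,\kappa e_t,-\kappa e_t)$ and $E_t=E_{t-1}+\mathbb R(g_t+b_t)$.
5. Let $u^t$ minimize $F_t$ over $u^{t-1}+g_t+E_t$.

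Write $u^T=\sum_t\big(z_tg_t+(z_t-1)b_t\big)$, and let $\zeta=\sum_tz_t\eta_te_{j_t}\big/\sum_tz_t\eta_t$.

**Output:** $\hat\alpha=\alpha(\zeta)$ for the greedy rule, or the vector $\hat\alpha$ of Lemma 3.1 for the sampled rule.

---

We output $0$ if some $z_t<1/2$ or if $\hat\alpha$ is undefined. The output is thus always a $T$-sparse vector in $\mathcal B_1$, supported on columns that were read. If the greedy rule meets $a_t=0$, we stop and output $\alpha(e_{j_t})$, which is optimal by (2).

All the minimizers exist. For the greedy rule, $a_t\ne0$ implies $(a_t,0,0)\notin E_{t-1}$, because every nonzero element of $E_{t-1}$ has a nonzero guard coordinate. So the domain in Step 3 is bounded and nonempty, and the objective diverges at its boundary. For the sampled rule we always take $\eta<1/2$, which makes $h=(\eta a_t,0,0)$ feasible. In Step 5, the guard coordinates make $F_t$ coercive on the affine space.

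The first lemma takes the place of the regret bound. Put $H\doteq\sum_t\eta_t$, and note that $F_0(u^0)=W_0=2$.

**Lemma 4.1.** *(a) For some $Z_t>0$ determined before $j_t$ is chosen,*
$$F_t(u^t)\le F_{t-1}(u^{t-1})+\eta_tZ_t\,a_t^\top P^t .$$
*(b) Let $0<\delta\le1$. If $F_T(u^T)\le2/\delta$, $W_T\le4$ and $\kappa\ge2\ln(32T^2/\delta)$, then every $z_t$ lies in $[\frac12,\frac32]$, and*
$$\frac{\sum_tz_t\eta_ta_t}{\sum_tz_t\eta_t}\le\frac{2\ln(8d^2/\delta)}{H}\,\mathbf 1 .$$

*Proof.* For $|h|<1$ we have $e^h(1-h)\le1$, and so $e^h(1-h^2)\le1+h$. The point $u^{t-1}+h^t$ is feasible in Step 5. Therefore
$$F_t(u^t)\le F_t(u^{t-1}+h^t)\le F_{t-1}(u^{t-1})+\nabla F_{t-1}(u^{t-1})^\top h^t .$$
By the optimality of $u^{t-1}$, the gradient annihilates $E_{t-1}$, so we may replace $h^t$ by $g_t$. The first $d$ entries of the gradient are proportional to $P^t$. This proves (a).

For (b), multiply $\pi_l^2e^{u^T_l}/w^T_l\le2/\delta$ by $w_l^T\le4$ to get $u^T_l\le\ln(8/(\delta\pi_l^2))$. On the guard coordinates this says $\kappa|z_t-1|\le\ln(32T^2/\delta)$. On the others it says $\sum_tz_t\eta_ta_t\le\ln(8d^2/\delta)\mathbf 1$. Divide by $\sum_tz_t\eta_t\ge H/2$. □

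The weights $w^t$ only increase, so the whole run can be measured in the single inner product $\langle u,u'\rangle\doteq\sum_lw^T_lu_lu'_l$. In this inner product, let
$$q_t\doteq\mathrm{dist}(g_t,E_{t-1})^2,\qquad\nu_t\doteq\|b_t\|^2,$$
and let $o_t$ be the component of $g_t+b_t$ orthogonal to $E_{t-1}$.

**Lemma 4.2.** *The vectors $o_t$ are pairwise orthogonal, and*
$$W_t-W_{t-1}=\sum_lw^t_l(h^t_l)^2\le q_t, \tag{3}$$
$$\|o_t\|^2=q_t+\nu_t,\qquad\langle o_t,g_t\rangle=q_t, \tag{4}$$
$$\nu_t\ge\kappa^2/T,\qquad\sum_t\nu_t\le\kappa^2W_T. \tag{5}$$

*Proof.* The $o_t$ are the Gram–Schmidt vectors of the sequence $g_t+b_t$. The equality in (3) is Step 4. By the optimality condition of Step 3, the vector $(w^t_lh^t_l)_l$ annihilates $E_{t-1}$. Hence $h^t$ minimizes $\sum_lw^t_lh_l^2$ over $g_t+E_{t-1}$. Since $w^t\le w^T$, this minimum is at most $q_t$.

The support of $b_t$ is disjoint from those of $g_t$ and of every vector in $E_{t-1}$, which gives (4). Finally, $\nu_t/\kappa^2$ is the total weight of the $t$-th pair of guard coordinates, and $w^T\ge\pi$. This gives (5). □

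We first analyze the greedy rule. Its parameters depend only on $m$ and $T$, and its guarantee holds for all $\epsilon$ at once.

**Theorem 4.3.** *Run C-MUSE with the greedy rule and $\kappa=64\ln(32m^2T^2)$. It applies $\Phi^\top$ at most $T$ times and reads at most $T$ columns. For every $\epsilon\in(0,1]$ such that*
$$T\ge144\,\kappa^2\,s(\epsilon)\ln(3n/\epsilon),$$
*the output satisfies $\|\Phi\hat\alpha-f\|_\infty\le\mathrm{opt}+\epsilon$. In particular, $T=O(s(\epsilon)\log^3(2mn/\epsilon))$ suffices.*

*Proof.* We have $a_t^\top P^t=0$, so $F_T(u^T)\le2$ by Lemma 4.1(a). The linear constraint in Step 3 is preserved when $(\eta',h)$ is scaled. Differentiating along this scaling at the minimizer gives $\sum_lw^t_l(h^t_l)^2=2/T$. By (3), $W_T=4$ and $q_t\ge2/T$. It remains to show that $H$ is large.

Let $k=s(\epsilon)$ and $M=[a_1,\dots,a_T]$. Since $a_t=Ae_{j_t}-y-v_t\mathbf 1$ and $|v_t|\le2$,
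$$M\mathcal B_1\subseteq\{(\Phi\alpha,-\Phi\alpha):\alpha\in\mathcal B_1\}+[-1,1]\,y+[-2,2]\,\mathbf 1 .$$
Cover the first set by Lemma 2.1(a) with $\tau=\epsilon$. Cover each segment by at most $3/\epsilon$ cubes of radius $\epsilon$. Then $M\mathcal B_1$ is covered by at most $N\doteq(3n/\epsilon)^{k+2}$ cubes of radius $4\epsilon$. By Lemma 2.1(b),
$$|\det M_{IJ}|\le N\,r!\,(4\epsilon)^r\qquad\text{whenever }|I|=|J|=r. \tag{6}$$

Let $S$ be the set of rounds with $\nu_t\le16\kappa^2/T$ and $\eta_t\le4H/T$. Each condition fails in at most $T/4$ rounds, so $|S|\ge T/2$. By (5),
$$\sum_{t\in S}\eta_t^2/\nu_t\le4H^2/\kappa^2. \tag{7}$$
Let $G$ be the Gram matrix of $(g_t)_{t\in S}$, and let $D=\mathrm{diag}(\nu_t)_{t\in S}$. Then $G+D$ is the Gram matrix of $(g_t+b_t)_{t\in S}$, and
$$\begin{aligned}
\prod_{t\in S}\Big(1+\frac{q_t}{\nu_t}\Big)&\le^{a}\frac{\det(G+D)}{\det D}\\
&=^{b}\sum_{\substack{J\subseteq S,\ I\subseteq[d]\\|I|=|J|}}\ \prod_{t\in J}\frac{\eta_t^2}{\nu_t}\ \prod_{i\in I}w^T_i\ (\det M_{IJ})^2\\
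&\le^{c}N^2\sum_{r=0}^{T}\Big(\frac{16H\epsilon}{\kappa}\Big)^{2r}.
\end{aligned} \tag{8}$$
For (a), a Gram determinant is a product of successive squared distances. Omitting the rounds outside $S$ only increases these distances, so (4) applies. Equality (b) expands the determinant in principal minors of $G$ and applies the Cauchy–Binet formula to each. Inequality (c) uses (6), (7) and $W_T=4$. It also uses, twice, that the $r$-th elementary symmetric polynomial of nonnegative numbers with sum $\sigma$ is at most $\sigma^r/r!$.

The left side of (8) is at least
$$\Big(1+\frac1{8\kappa^2}\Big)^{T/2}\ge e^{T/(18\kappa^2)}\ge(3n/\epsilon)^{8k}\ge9N^2 .$$
If $H\le\kappa/(32\epsilon)$, the right side is at most $\frac43N^2$. Hence $H>\kappa/(32\epsilon)$.

Now apply Lemma 4.1(b) with $\delta=1$. The coefficients $z_t\eta_t$ are positive, and $v_t\le\mathrm{opt}$ by (2). Therefore
$$\max_i(C\zeta)_i\le\mathrm{opt}+\frac{64\,\epsilon\ln(32m^2)}{\kappa}\le\mathrm{opt}+\epsilon .$$
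The last assertion follows because $s(\epsilon)\le n$. □

The sampled rule keeps its step size fixed, so that the first-order term has mean zero.

**Theorem 4.4.** *Let $\gamma\ge\max\{1,\Gamma_T\}$ and $\delta\in(0,1)$. Run C-MUSE with the sampled rule, $\kappa=2\ln(32T^2/\delta)$ and $\eta=1/(18\kappa\gamma)$. It reads at most $T$ rows and columns of $\Phi$ in total, and makes no other access to $\Phi$. With probability at least $1-\delta$,*
$$\|\Phi\hat\alpha-f\|_\infty\le\mathrm{opt}+O\!\left(\frac{\gamma}{T}\,\log\frac{2T}{\delta}\,\log\frac{m+n}{\delta}\right).$$

*Proof.* Since $K$ is skew-symmetric, the conditional mean of $a_t^\top P^t$ is $(P^t)^\top KP^t=0$. Lemma 4.1(a) gives $\mathbb E F_T(u^T)\le2$. Thus $F_T(u^T)\le2/\delta$ with probability at least $1-\delta$.

Next we show that $W_T\le4$ on every run. The matrix $K$ is the sum of a padded copy of $A$, a padded copy of $-A^\top$, and four matrices of rank at most one with entries in $[-1,1]$. Hence
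$$\gamma_2([a_1,\dots,a_T])\le2\Gamma_T+4\le6\gamma .$$
Write $a_t=U\xi_t$, where $\|\xi_t\|_2\le1$ and the rows of $U$ have norm at most $6\gamma$. Consider $R\xi\doteq(\eta U\xi,0,0)$ as a map from Euclidean space into the inner product space of Lemma 4.2. Its squared Hilbert–Schmidt norm is at most $(6\eta\gamma)^2W_T=W_T/(9\kappa^2)$.

By (4), $q_t=\langle o_t,R\xi_t\rangle\le\|R^*o_t\|_2$. The $o_t$ are orthogonal, so Bessel's inequality gives
$$\sum_t\frac{q_t^2}{q_t+\nu_t}\le\sum_t\frac{\|R^*o_t\|_2^2}{\|o_t\|^2}\le\frac{W_T}{9\kappa^2}.$$
Put $Q=\sum_tq_t$. By the Cauchy–Schwarz inequality and (5),
$$Q^2\le\frac{W_T}{9\kappa^2}\,(Q+\kappa^2W_T)\le\frac{W_T(Q+W_T)}9 .$$
This forces $Q\le W_T/2$. Summing (3) gives $W_T\le2+Q$, so $W_T\le4$.

Lemma 4.1(b), with $H=\eta T$, now gives $K\zeta\le\epsilon\mathbf 1$ for
$$\epsilon=36\kappa\gamma\ln(8d^2/\delta)/T .$$
If $\epsilon\le1/6$, Lemma 3.1 bounds the excess error by $18\epsilon$. Otherwise the same bound is trivial, since every residual is at most $2$. □

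If $\Gamma_T$ is unknown, run the algorithm with each power of two $\gamma\in[1,2\sqrt T]$ and keep the best output. The residuals can be computed from the columns already read. This multiplies the number of reads by $O(\log 2T)$ and leaves the sparsity unchanged.

The same proof applies to any zero-sum game $C$ with payoffs in $[0,1]$. It finds an $\epsilon$-optimal strategy from $\tilde O((1+\gamma_2(C))/\epsilon)$ rows and columns.

We now compare the sampled rule with the best approximations that exist.

**Corollary 4.5.** *For every $\Phi$ and $f$, the sampled rule with $\gamma=\max\{1,\Gamma_T\}$ has, with probability at least $1-\delta$, excess error*
$$\tilde O\Big(\frac{1+c_0+\dots+c_{T-1}}{T}\Big).$$
*In particular, if $c_k=O(k^{-a})$ with $0<a\le1$, the excess error is $\tilde O(T^{-a})$.*

*Proof.* Let $X=\mathrm{diag}(p)^{1/2}M\,\mathrm{diag}(x)^{1/2}$ as in (1), where $M$ is a submatrix of $\Phi$ of rank at most $T$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. If $N$ cubes of radius $\rho$ cover $\Phi\mathcal B_1$, then the Cauchy–Binet formula and Lemma 2.1(b) give
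$$\sigma_r^{2r}\le\sum_{|I|=|J|=r}(\det X_{IJ})^2\le\frac{(N\,r!\,\rho^r)^2}{(r!)^2}.$$
Thus $\sigma_r\le\rho N^{1/r}$. Put $\ell=\lceil\ln(3nT)\rceil$, and apply Lemma 2.1(a) with $k=\lfloor r/\ell\rfloor$ and $\tau=1/T$. We obtain $\sigma_r\le e\,(c_{\lfloor r/\ell\rfloor}+1/T)$. Summing over $r\le T$ and using (1) gives $\Gamma_T\le e\,(1+\ell\sum_{k<T}c_k)$. □

When $\gamma_2(\Phi)\le1$, Theorem 4.4 reads $\tilde O((m+n)/\epsilon)$ entries. This is optimal up to logarithms, even for algorithms that choose individual entries.

**Proposition 4.6.** *Let $n\ge8k$. Suppose a randomized algorithm reads at most $L$ entries and, with probability at least $2/3$, returns $\hat\alpha\in\mathcal B_1$ with excess error below $1/(2k)$ on every $k\times n$ instance with $\gamma_2(\Phi)\le1$. Then $L\ge nk/4$.*

*Proof.* Give each row of $\Phi$ a single $1$, in an independent uniform position, and let $f=\mathbf 1/k$. Then $\gamma_2(\Phi)\le1$ and $\mathrm{opt}=0$. A successful output exceeds $1/(2k)$ at every column containing a $1$, and it has fewer than $2k$ coordinates that large. So $2k^2$ further reads locate all the ones.

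For any strategy that does not repeat reads, the numbers of reads needed in the $k$ rows are independent and uniform on $\{1,\dots,n\}$. Their sum is symmetric about $k(n+1)/2$, so it is at most $kn/2$ with probability at most $1/2$. Hence $L+2k^2>kn/2$. □

## 5. CONSEQUENCES FOR THE DANTZIG SELECTOR

In the Dantzig Selector game, $\Phi=B^\top B$ for a sensing matrix $B$. For this game, [1] proves the rate $1/\sqrt T$ and observes the rate $1/T$ in simulations. C-MUSE attains the faster rate, up to logarithms, for every $B$.

**Theorem 5.1.** *Let $B$ have $n\ge2$ columns of Euclidean norm at most $1$. Let $\Phi=B^\top B$ and $f=\Phi\alpha^*+\mu$, with $\alpha^*\in\mathcal B_1$. For $T\le n$, the sampled rule reads at most $T$ columns of $\Phi$. With probability at least $1-1/n$, it returns a $T$-sparse $\hat\alpha\in\mathcal B_1$ with*
$$\|\Phi\hat\alpha-f\|_\infty\le\|\mu\|_\infty+\epsilon_T,\qquad\epsilon_T=O\Big(\frac{(1+\|\mu\|_\infty)\log^2n}{T}\Big).$$
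*Suppose also that $\alpha^*$ is $k$-sparse and that $\|B\beta\|_2^2\ge\frac12\|\beta\|_2^2$ for all $(k+T)$-sparse $\beta$. Then, on the same event,*
$$\|\hat\alpha-\alpha^*\|_2^2\le8\|\mu\|_\infty+4\epsilon_T .$$

*Proof.* The factorization $B^\top B$ shows that $\gamma_2(\Phi)\le1$, and the rows of $\Phi$ are its columns. Divide $\Phi$ and $f$ by $\max\{1,\|f\|_\infty\}\le1+\|\mu\|_\infty$, and apply Theorem 4.4 with $\gamma=1$ and $\delta=1/n$.

For the second claim we argue as in [1]. With $\beta=\hat\alpha-\alpha^*$,
$$\tfrac12\|\beta\|_2^2\le\beta^\top\Phi\beta\le\|\beta\|_1\|\Phi\beta\|_\infty\le2\,(2\|\mu\|_\infty+\epsilon_T).\qquad\square$$

No $T$-sparse output can improve on the order $1/T$ in the first claim. For $B=I_{2T}$, $\alpha^*=\mathbf 1/(2T)$ and $\mu=0$, every such output has residual at least $1/(2T)$.

## 6. CONCLUSIONS

With corrective steps, multiplicative updates find approximations as sparse as the matrix allows, up to logarithms, using one product and one column per selected term. For polynomial rates up to $1/T$, reading rows and columns is enough. These bounds concern sparsity and access to $\Phi$: each iteration solves two convex programs, so we claim no gain in total arithmetic. They also do not establish the empirical rate of the unmodified MUSE. It remains open whether $\tilde O(s(\epsilon))$ rows and columns suffice when $c_k$ decays faster than $1/k$.
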